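# Vertex hunting with an unknown noise distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ points of a $K$-vertex simplex in $\mathbb R^d$, corrupted by i.i.d. noise of level $\sigma$, and wish to estimate the vertices. The error bounds for the successive projection algorithm (SPA) and its denoised variants never fall below $\sigma$, and removing their outward bias appears to require knowledge of the noise law. We show that for $K\ge3$ it is enough that the noise is symmetric. Suppose each vertex carries $m\ge n^{1-c}$ of the points. One estimator, given no other information on the noise, is minimax rate-optimal over symmetric sub-Gaussian laws, for Student laws, and over all symmetric laws with no moment assumption. In each case it matches, up to a constant, the lower bound for an oracle that knows the law. For small sub-Gaussian noise the rate is $\sigma\log^2(n/m)/\log^{3/2}n$, and we attain it in polynomial time. If $K=2$, or the noise is asymmetric, or it is not identically distributed, the minimax rate jumps to $\sigma\sqrt{\log(n/m)}$. The key is a formula that recovers a simplex from the odd part of its support function.

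## 1 Introduction

Let $V=[v_1,\dots,v_K]\in\mathbb R^{d\times K}$ list the vertices of a simplex $\mathcal S(V)$. The data are
$$X_i=r_i+\epsilon_i,\qquad r_i=V\pi_i,\qquad \epsilon_i\overset{iid}{\sim}\nu,\qquad 1\le i\le n, \tag{1}$$
where the $\pi_i$ are unknown, nonrandom probability vectors. A point is *pure* if $r_i$ is a vertex. Let $m$ be a lower bound on the number of pure points at each vertex, and put $L=\log(n/m)$. Vertex hunting asks for an estimate of $V$ with small error
$$\mathrm{Err}(\hat V,V)=\min_{\text{permutations }\tau}\ \max_k\|\hat v_{\tau(k)}-v_k\|.$$
The problem arises in hyperspectral unmixing, archetypal analysis, network analysis and topic modeling.

The standard method is SPA (Araújo et al., 2001), which repeatedly selects the point of largest norm and projects it out. The selected points tend to be those that noise has pushed furthest outside the simplex. Jin, Ke, Moryoussef, Tang and Wang (2024) reduced this outward bias with pseudo-point SPA (pp-SPA). For $\nu=N(0,\sigma^2I_d)$, their bounds have order $\sigma\sqrt L$ when $m$ is a fractional power of $n$, and order $\sigma\sqrt{\log\log n}$ when $m\asymp n$. These bounds stay above $\sigma$ however large the sample is. Jiang and Ke (2025) list this lack of decay as a drawback of unsupervised vertex hunting.

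Deconvolution can go below $\sigma$ if $\nu$ is known exactly. But much of the appeal of SPA and pp-SPA is that they do not use the form of $\nu$, and Jin et al. treat the Gaussian model only as a convenience. We therefore ask whether the outward bias can be removed *without knowing the noise law*.

**Our contributions.** The answer is yes if $K\ge3$ and $\nu$ is symmetric, meaning that $\epsilon_i$ and $-\epsilon_i$ have the same law. The noise may be anisotropic, have dependent coordinates, and have no density or mean.

The idea is as follows. Project the data on a direction $u$. Symmetric noise pushes the two ends of the projected simplex outward by the same unknown amount. Neither end is identifiable from this projection, but their mid-point is. As $u$ varies, these mid-points reveal the centers $\mu_{kl}=(v_k+v_l)/2$ of the edges. With three vertices available,
$$v_1=\mu_{12}+\mu_{13}-\mu_{23}.$$
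We turn this into four results.

1. A non-asymptotic bound for every symmetric noise law, with constants free of $K$ and $d$ (Theorem 3). It extends to nearly pure points, and, with a shape-dependent constant, to generic polytopes with $K>d+1$ vertices.
2. Matching lower bounds, which hold even if the noise law is known (Theorem 4).
3. A proof that each of $K\ge3$, symmetry, and identical distribution is needed. Without any one of them the minimax rate is $\sigma\sqrt L$, the order of the pp-SPA bound (Theorem 5).
4. A polynomial-time algorithm that attains the optimal rate in the regime studied by Jin et al. (Theorem 6).

**Related literature.** Gillis and Vavasis (2014) and Barbarino and Gillis (2024) analyze SPA under arbitrary bounded noise. The latter also give a counterexample to the deterministic SPA bound of Jin et al., which we do not use. Smoothed variants appear in Bhattacharyya and Kannan (2020) and Nadisic et al. (2023). Saberi et al. (2025) study uniform weights with Gaussian noise, and Brunel et al. (2021) estimate convex supports under known Gaussian noise.

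Two lines of work are closest to ours. In the first, Carpentier et al. (2021) found the rate $\sigma L^2/\log^{3/2}n$ for the smallest of $n$ one-dimensional Gaussian means, $m$ of which are tied. We borrow their device of composing a Chebyshev polynomial with an exponential. Like them, we obtain lower bounds by moment matching (Lepski et al., 1999).

The second is deconvolution with an unknown noise law. Delaigle and Hall (2016) use the fact that noise with a positive characteristic function leaves the phase of the characteristic function unchanged. They estimate a univariate density that has no symmetric convolution factor. Our symmetry constraint is a relative of their phase matching, but needs neither assumption. Gassiat et al. (2022) and Capitao-Miniconi et al. (2023) assume instead that the noise splits into independent blocks of coordinates.

In convex geometry, the odd part of a support function describes the middle hedgehog (Schneider, 2016). The uniqueness half of Theorem 2 is essentially an instance of the theory of reduced pairs (Bauer, 1996). To our knowledge, consistent vertex estimation under noise assumed only to be symmetric has not been shown before.

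## 2 A mid-point algorithm for vertex hunting

Define the support function and the *mid-range function* of $V$ by
$$h_V(u)=\max_k u'v_k,\qquad o_V(u)=\tfrac12[h_V(u)-h_V(-u)].$$
If $u'v$ is largest at $v_k$ and smallest at $v_l$, then $o_V(u)=u'\mu_{kl}$. Let $\mathrm{alt}(V)$ be the smallest altitude of the simplex, and let $\kappa(V)=\mathrm{diam}(V)/\mathrm{alt}(V)$. With $C_0$ the absolute constant of Lemma 2 below, set
$$\delta=C_0\sqrt{(d+\log n)/n},\qquad N=\log(1/\delta).$$

We first estimate $o_V(u)$. If $R$ is an independent copy of the projected signal, then the projected data minus $R$ is symmetric, whatever the symmetric noise. So we search for a law $Q$ that symmetrizes the data and has as much mass as possible at both of its ends.

> **Algorithm 1 (mid-range by symmetrization)**
>
> **Input:** $Y_1,\dots,Y_n\in\mathbb R$, a mesh $\zeta>0$, a radius $\Delta\ge0$, and a diameter bound $D\in(0,\infty]$.
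>
> Consider all $a\le b$ in $\zeta\mathbb Z\cap[\min_i Y_i-\Delta-\zeta,\ \max_i Y_i+\Delta]$ with $b-a\le D+\zeta$. For each pair, maximize
> $$\min\{Q[a,a+\Delta+\zeta],\ Q[b-\Delta-\zeta,b]\}$$
> over probability measures $Q$ on $\zeta\mathbb Z\cap[a,b]$, subject to
> $$\Pr(\pm Z>x+2\zeta)\le\Pr(\mp Z>x)+2\delta\quad\text{for all }x\in\mathbb R. \tag{2}$$
> Here $Z=Y_I-R$, where $I$ is uniform on $\{1,\dots,n\}$ and $R\sim Q$ is independent of $I$.
>
> **Output:** $(a+b)/2$ for the best pair, or $0$ if no pair is feasible.

For a unit vector $u$, let $\hat o(u)$ be the output on $Y_i=u'X_i$. Extend $\hat o$ by positive homogeneity. Given a bound $\kappa_0$, the *mid-point vertex hunting* estimator (mp-VH) is any $\hat V$ that minimizes, to within $\zeta$,
$$\sup_{\|u\|=1}|o_W(u)-\hat o(u)|\quad\text{over }\ \{W\in\mathbb R^{d\times K}:\kappa(W)\le\kappa_0\}. \tag{3}$$
Restricting $u$ and $W$ to countable dense sets gives a measurable version.

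For a fast algorithm, we reduce to $K-1$ dimensions. Principal components are biased when the noise covariance is not a multiple of $I_d$, so we use them only for a pilot estimate. We then correct the hyperplane with pseudo-points built from *pairs* of observations. The map $(\epsilon_i,\epsilon_j)\mapsto(-\epsilon_j,-\epsilon_i)$ preserves the law of a pair and its difference, and it negates the sum (a classical symmetry; compare Hogg, 1960). Hence selecting pairs by $X_i-X_j$ creates no selection bias in $\epsilon_i+\epsilon_j$.

Let $\mathcal E=\{(1,2),\dots,(1,K),(2,3)\}$.

> **Algorithm 2 (mid-point SPA, or mp-SPA)**
>
> **Input:** $X_1,\dots,X_n$, $K\ge3$, and a mesh $\zeta$.
>
> **Step 1** *(Pilot).* Let $H$ project on the top $K-1$ principal directions, and let $\tilde X_i=\bar X+H(X_i-\bar X)$. Run SPA on the vectors $(\tilde X_i-\bar X,\ \max_j\|\tilde X_j-\bar X\|)\in\mathbb R^{d+1}$. The selected $\tilde X_i$ form a simplex with diameter $\tilde D$ and barycentric coordinate functions $\tilde\varphi_1,\dots,\tilde\varphi_K$. Put $a_{kl}=\nabla\tilde\varphi_k-\nabla\tilde\varphi_l$.
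>
> **Step 2** *(Pair pseudo-points).* For $(k,l)\in\mathcal E$, let $p_{kl}$ be the average of $(X_i+X_j)/2$ over the ordered pairs with $a_{kl}'(X_i-X_j)>1.9$. Let $\hat{\mathcal H}$ be the affine hull of these $K$ points, with orthonormal directions $z_1,\dots,z_{K-1}$.
>
> **Step 3** *(Edge centers).* Using Algorithm 1 with $\Delta=0$ and $D=\infty$, define $\hat\mu_{kl}\in\hat{\mathcal H}$ by
> $$z_j'\hat\mu_{kl}=\tilde D\Big[\hat o\Big(a_{kl}+\frac{z_j}{2\tilde D}\Big)-\hat o\Big(a_{kl}-\frac{z_j}{2\tilde D}\Big)\Big],\qquad 1\le j\le K-1.$$
>
> **Output:** $\hat v_1=\hat\mu_{12}+\hat\mu_{13}-\hat\mu_{23}$, and $\hat v_k=2\hat\mu_{1k}-\hat v_1$ for $k\ge2$.

Barycentric coordinates are always extended to $\mathbb R^d$ so as to be constant in the directions orthogonal to the simplex.

**Remark 1** *(Computation).* Constraint (2) is linear in $Q$ and piecewise constant in $x$. So Algorithm 1 consists of linear programs whose number and size are polynomial in $n$ and the grid size. mp-SPA calls it $2K(K-1)$ times. We have no polynomial-time algorithm for (3) when $d$ grows.

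**Remark 2** *(Inputs).* Neither method uses $m$, $\sigma$ or $\nu$. The mesh is a numerical precision, and any small enough value works. We take $\Delta=0$ when there are exactly pure points. A finite $D$ helps only when the noise is large relative to the simplex.

## 3 The mid-range function determines the simplex

Write $\|\cdot\|_\infty$ for the supremum over unit vectors, so that $\|h_W-h_V\|_\infty$ is the Hausdorff distance between the two convex hulls. All results are proved in the appendix.

**Lemma 1.** If $V$ is a simplex with $K\ge2$ vertices and $W\in\mathbb R^{d\times K}$, then $\mathrm{Err}(W,V)\le5\kappa(V)\|h_W-h_V\|_\infty$.

A general convex body is not determined by its mid-range function, since adding an origin-symmetric body leaves that function unchanged. For a simplex there is an explicit inversion formula.

**Theorem 1.** Let $V$ be a simplex with $K\ge3$ vertices. For every unit vector $u$,
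$$h_V(u)=o_V(u)+\max_{\|z\|\le\kappa(V)}\big[o_V(z+u)+o_V(z-u)-2o_V(z)\big]. \tag{4}$$
If $W$ is another $K$-vertex simplex and $\kappa(V),\kappa(W)\le\kappa_0$, then $\mathrm{Err}(W,V)\le35\kappa_0^2\|o_W-o_V\|_\infty$.

The same stability holds for generic polytopes. This includes the case $K>d+1$, where SPA cannot find all vertices even without noise.

**Theorem 2.** Let $v_1,\dots,v_K$ be the vertices of a polytope of dimension at least $2$ with no two parallel edges, and let $\mathrm{diam}(V)\le D<\infty$. There is a constant $C(V,D)$ such that $\mathrm{Err}(W,V)\le C(V,D)\|o_W-o_V\|_\infty$ for all $W\in\mathbb R^{d\times K}$ with $\mathrm{diam}(W)\le D$.

## 4 The error bounds and their optimality

Table 1 summarizes the rates. The noise enters through one number $T$, defined below.

**Table 1.** Orders of the minimax error, under the conditions of Theorems 4 and 5. The first three rows have $K\ge3$.

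| Noise | $T$ | Small noise | $\sigma$ and $D$ fixed |
|---|---|---|---|
| Symmetric sub-Gaussian | $\sigma\sqrt{\log n}$ | $\sigma L^2/\log^{3/2}n$ | $(L\log\log n/\log n)^2$ |
| Student, including Cauchy | $\sigma$ | $\sigma L^2/\log^2n$ | $(L/\log n)^2$ |
| All symmetric laws | $\sigma\log n$ | $\sigma L^2/\log n$ | $(L\log\log n/\log n)^2$ |
| Sub-Gaussian, with $K=2$, or asymmetric, or not identically distributed | – | $\sigma\sqrt L$ | does not tend to $0$ |

In particular, at a fixed signal-to-noise ratio, the class of all symmetric laws is no harder than known Gaussian noise.

### 4.1 Preliminary results

Let $P_n$ be the empirical law of the $X_i$, and let $P=\mathbb EP_n$.

**Lemma 2.** There is an absolute constant $C_0$ such that, for any independent $X_1,\dots,X_n$, the following event $\Omega_n$ has probability at least $1-1/n$: $|P_n(E)-P(E)|\le\delta$ for every intersection $E$ of two open or closed half-spaces.

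**Definition 1.** A number $T>0$ is a *scale* of a symmetric law $\lambda$ on $\mathbb R$ if at least one of the following holds.

(a) $\lambda\{|x|>T\}\le\delta$.

(b) There is a signed measure $\chi$ with total variation $\|\chi\|\le\delta^{-1/2}$ such that the Fourier transforms satisfy $\hat\chi\hat\lambda=1$ on $[-N/T,N/T]$.

It is a scale of $\nu$ if it is a scale of the law of $u'\epsilon_1$ for every unit vector $u$.

Any number larger than a scale is again a scale. Part (i) of the next lemma applies to every symmetric law.

**Lemma 3.** Let $\lambda$ be symmetric, and let $N$ exceed a suitable absolute constant.

(i) If $\lambda[-\sigma,\sigma]\ge0.9$, then $20\sigma N$ is a scale.

(ii) If $\lambda\{|x|>t\}\le2e^{-t^2/(2\sigma^2)}$ for all $t\ge0$, then $2\sigma\sqrt N$ is a scale.

(iii) If $\lambda$ is a mixture of $N(0,U)$ over a random variance $U$, and $s>0$ satisfies $\Pr(U\le s)\ge\delta^{1/20}$, then $\sqrt{40sN}$ is a scale.

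Given $T$ and $D$, define
$$D_*=\min\{D,T\},\qquad q=\frac{N}{\log(eT/D_*)},\qquad \rho=D_*\Big(\frac Lq\Big)^2. \tag{5}$$
When $D\ge T$, this is simply $\rho=T(L/N)^2$. The next lemma says that symmetric noise cannot hide much mass beyond the end of a support.

**Lemma 4.** There are absolute constants $c_*,C>0$ with the following property. Let $\lambda$ have scale $T$, and let $1\le L\le c_*q$. Let $A$ and $B$ be probability measures on $[-3D,\infty)$ and $[-3D,0]$, respectively. Suppose that
$$\Big|\int f\,d(A*\lambda-B*\lambda)\Big|\le4\delta\big(\|f'\|_1+T\sup|f'|\big) \tag{6}$$
for every Lipschitz $f$ with integrable derivative. If $A[t,\infty)\ge e^{-2L}$, then $t\le C\rho$.

### 4.2 Conditions and main theorems

**Theorem 3.** Consider model (1), with $\nu$ symmetric and of scale $T$. Suppose that:

- $\mathrm{diam}(V)\le D$ and $\zeta\le\delta T$;
- each $v_k$ has at least $m$ of the $r_i$ within distance $\Delta$;
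- $1\le L\le c_*q$, where $c_*$ is a small absolute constant.

Then the following hold on $\Omega_n$, with $C$ an absolute constant.

(a) $\|\hat o-o_V\|_\infty\le C(\rho+\Delta)$. This part does not require $V$ to be a simplex.

(b) If $K\ge3$ and $\kappa(V)\le\kappa_0$, then mp-VH satisfies $\mathrm{Err}(\hat V,V)\le C\kappa_0^2(\rho+\Delta)$.

(c) If $V$ and $D$ are as in Theorem 2, and (3) is minimized over all $W$ of diameter at most $D$, then $\mathrm{Err}(\hat V,V)\le C'(V,D)(\rho+\Delta)$.

Exactly pure points are not needed. For example, let the $r_i$ be drawn uniformly from a fixed triangle, as in Figure 1 of Jin et al. With $\Delta=D/\log^2n$ we can take $L=O(\log\log n)$, with probability tending to one. The error is then $O((\log\log n)^4/\log^2n)$ for *every* fixed symmetric noise law.

We turn to optimality. Let $\Theta$ be the set of configurations $(V,\pi_1,\dots,\pi_n)$ with $\mathrm{diam}(V)\le D$, $\kappa(V)\le\kappa_0$, and at least $m$ pure points at each vertex. For a class $\mathcal N$ of noise laws, define
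$$\mathcal R(\mathcal N)=\inf\Big\{t:\ \text{some }\hat V\text{ satisfies }\sup_{\Theta,\,\mathcal N}\Pr\big(\mathrm{Err}(\hat V,V)>t\big)\le\tfrac14\Big\}.$$
Fix $K$, $\kappa_0\ge2$ and $\gamma\in(0,1)$. We assume that $n$ is large and that
$$K-1\le d\le n^{1-\gamma},\qquad 1\le m\le n/(16K^4),\qquad D<\infty. \tag{7}$$
Then $N\asymp\log n$. Call $\epsilon$ *$\sigma$-sub-Gaussian* if $\Pr(|u'\epsilon|>t)\le2e^{-t^2/(2\sigma^2)}$ for all unit $u$ and all $t\ge0$. We consider three classes, with scales supplied by Lemma 3.

- $\mathcal N_1$ consists of all symmetric $\sigma$-sub-Gaussian laws, and $T=2\sigma\sqrt N$.
- $\mathcal N_2$ consists of the multivariate Student law with a fixed number $r$ of degrees of freedom, that is, $N(0,UI_d)$ with $U=r\sigma^2/\chi_r^2$. Here $T=C_r\sigma$.
- $\mathcal N_3$ consists of all symmetric laws with $\Pr(|u'\epsilon|\le\sigma)\ge0.9$ for all unit $u$, and $T=20\sigma N$.

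**Theorem 4.** Let $K\ge3$, assume (7), and let $j\in\{1,2,3\}$. There is a single law $\nu_j\in\mathcal N_j$, with $\nu_1=N(0,\sigma^2I_d)$, such that $\mathcal R(\{\nu_j\})\ge c\min\{\rho,D_*\}$. If $L\le c_*q$, then
$$c\rho\le\mathcal R(\{\nu_j\})\le\mathcal R(\mathcal N_j)\le C\rho,$$
and mp-VH attains the upper bound. The constants depend only on $K,\kappa_0,\gamma$ and $r$.

When $D\ge T$, the condition $L\le c_*q$ amounts to $m\ge n^{1-c}$. For smaller $m$, the Gaussian lower bound is already of order $\sigma\sqrt{\log n}$, so the order achieved by SPA after projection cannot be improved.

**Theorem 5.** Assume (7) and $m/n\ge8\delta$. Let the $\epsilon_i$ be independent and $\sigma$-sub-Gaussian, with unknown laws. In each of the following settings,
$$c\min\{D,\sigma\sqrt L\}\le\mathcal R\le C\sigma\sqrt L.$$

(a) $K=2$, and the $\epsilon_i$ are identically distributed and symmetric.

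(b) $K\ge2$, and the $\epsilon_i$ are identically distributed with mean zero.

(c) $K\ge2$, and the $\epsilon_i$ are symmetric but need not be identically distributed.

Finally, let $G=n^{-1}\sum_i(\pi_i-\bar\pi)(\pi_i-\bar\pi)'$. The following conditions correspond to those of Jin et al. for a well-conditioned simplex:
$$\lambda_{K-1}(G)\ge c_1,\qquad\kappa(V)\le\kappa_0,\qquad d\le\sqrt n,\qquad\sigma\sqrt{\log n}/\mathrm{diam}(V)\to0. \tag{8}$$

**Theorem 6.** Fix $K\ge3$, $c_1>0$ and $\kappa_0$, and assume (8). Let $\nu\in\mathcal N_1$ and $\zeta\le\delta\sigma$. Suppose each vertex has at least $m\ge n^{1-c_2}$ pure points, where $c_2$ is a small absolute constant. With probability tending to one, mp-SPA runs in time polynomial in $n$ and $\mathrm{diam}(V)/\zeta$, and
$$\mathrm{Err}(\hat V,V)\le C\sigma\,\frac{\log^2(n/m)}{\log^{3/2}n}.$$

The configurations in the proof of Theorem 4 have $\lambda_{K-1}(G)$ bounded below by a constant depending on $K$. So this rate is optimal under (7) and (8) when $c_1$ is small enough. When $m\asymp n$, it is $\sigma/\log^{3/2}n$, compared with $\sigma\sqrt{\log\log n}$ for pp-SPA.

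## 5 Discussion

The outward bias of SPA is an even function of the direction, while a simplex with at least three vertices is determined by an odd function of the direction. This is why the bias can be removed without being estimated.

The results have three limitations. The constants are not optimized, and we have not studied finite-sample performance. Polynomial running time is proved only under (8) with sub-Gaussian noise. Finally, in spectral methods for networks and topic models, the noise law varies with $r_i$. Theorem 5(c) shows that symmetry alone cannot improve on $\sigma\sqrt L$ in that situation, so any improvement must use the specific form of the noise.

## A Proofs of the preliminary lemmas

### A.1 Proof of Lemma 1

Let $\eta=\|h_W-h_V\|_\infty$, and write $\kappa$ and $\mathrm{alt}$ for $\kappa(V)$ and $\mathrm{alt}(V)$. If $\eta\ge\mathrm{alt}/4$, then $\|w_j-v_k\|\le\mathrm{diam}(V)+\eta\le5\kappa\eta$ for all $j,k$.

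Suppose $\eta<\mathrm{alt}/4$. The barycentric coordinates $\varphi_k$ of $V$ satisfy $\|\nabla\varphi_k\|\le1/\mathrm{alt}$. Hence some $w_{j(k)}$ has $\varphi_k(w_{j(k)})\ge1-\eta/\mathrm{alt}$. Its nearest point $x\in\mathcal S(V)$ has $\varphi_k(x)\ge1-2\eta/\mathrm{alt}>1/2$. So the indices $j(k)$ are distinct, and $\|w_{j(k)}-v_k\|\le\eta+2\kappa\eta$. ∎

### A.2 Proof of Lemma 2

The sets in question form a class of VC dimension $O(d)$. Symmetrization and the entropy bound for VC classes require only independence. They give $\mathbb E\sup_E|P_n(E)-P(E)|\le C\sqrt{d/n}$ (Vershynin, 2018, Section 8.3). By the bounded differences inequality, the supremum exceeds its mean by more than $\sqrt{\log n/(2n)}$ with probability at most $1/n$. ∎

### A.3 Proof of Lemma 3

Part (ii) follows from Definition 1(a), because $2e^{-2N}\le\delta$. For the other parts we verify Definition 1(b). Put $\omega_0=N/T$.

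(i) Here $\omega_0=1/(20\sigma)$. Let $\psi$ be the de la Vallée Poussin kernel, for which $\hat\psi=1$ on $[-\omega_0,\omega_0]$, $\hat\psi=0$ outside $[-2\omega_0,2\omega_0]$, and $\|\psi\|_1\le3$. Bernstein's inequality gives $\|\psi'\|_1\le6\omega_0$. Separating the shifts of size at most $\sigma$ from the others,
$$\|\psi-\psi*\lambda\|_1\le6\omega_0\sigma+6\times0.1=0.9.$$
So $\chi=\sum_{j\ge0}(\psi-\psi*\lambda)^{*j}$ has $\|\chi\|\le10$, and $\hat\chi=1/\hat\lambda$ on $[-\omega_0,\omega_0]$.

(iii) On $[-2\omega_0,2\omega_0]$ we have
$$\hat\lambda(\omega)=\mathbb Ee^{-U\omega^2/2}\ge\delta^{1/20}e^{-2s\omega_0^2}=\delta^{1/10}.$$
Consider $\sup_{\omega>0}|\omega\hat\lambda'|$, $\int_0^\infty|\hat\lambda'|$ and $\int_0^\infty\omega|\hat\lambda''|$. For a Gaussian law these do not depend on the variance. So for a mixture they are bounded by an absolute constant.

Fix a smooth even function $\psi_0$ equal to $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Put $\psi(\omega)=\psi_0(\omega/\omega_0)/\hat\lambda(\omega)$. The product rule gives $\int_0^\infty y|\psi''(y)|\,dy\le C\delta^{-3/10}$. By Taylor's formula,
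$$\psi(\omega)=\int_0^\infty(1-|\omega|/y)_+\ y\psi''(y)\,dy.$$
Each $(1-|\omega|/y)_+$ is a characteristic function. Hence $\psi=\hat\chi$ with $\|\chi\|\le C\delta^{-3/10}\le\delta^{-1/2}$. ∎

For the Student law, $\log\Pr(\chi_r^2\ge x)\sim-x/2$ as $x\to\infty$. So the $e^{-y}$-quantile of $U$ is of order $\sigma^2/y$ for large $y$. This gives the scale $C_r\sigma$ for $\mathcal N_2$.

### A.4 Proof of Lemma 4

By rescaling, assume $T=1$. We may also assume $t>0$.

**Step 1: generalized moments.** We construct a bounded nondecreasing function $w$ with $w(0)=0$ such that
$$w(x)\ge\tfrac12\min\{x,1\}\ \ (x\ge0),\qquad|w(x)|\le\pi\min\{|x|,1\}\ \ (x\le0), \tag{9}$$
and such that, for an absolute constant $C_1\ge1$,
$$\Big|\int w^j\,d(A-B)\Big|\le C_1^j\sqrt\delta,\qquad1\le j\le N. \tag{10}$$

*Suppose Definition 1(a) holds.* Let $f$ equal $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and be linear in between. Then $\int f\,d(B*\lambda)\le\delta$. By symmetry of $\lambda$, $\int f\,d(A*\lambda)\ge A[2,\infty)/2$. So (6) gives $A[2,\infty)\le18\delta$.

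Let $A_1$ be the image of $A$ under $x\mapsto\min\{x,2\}$, and let $\lambda_1$ be $\lambda$ conditioned on $[-1,1]$. Apply (6) to $f_j(x)=e^{j\min\{x,3\}}$. Replacing $A$ by $A_1$ and $\lambda$ by $\lambda_1$ changes the left side by at most $20\delta e^{3j}$. Hence
$$\Big|\int f_j\,d\big((A_1-B)*\lambda_1\big)\Big|\le(24+4j)\delta e^{3j}\le24\delta e^{4j}.$$
These measures live on $(-\infty,3]$, so the left side equals
$$\Big|\int e^{jx}\,d(A_1-B)\Big|\cdot\int e^{jx}\,d\lambda_1.$$
The last factor is at least $1$, by symmetry. Take $w(x)=e^{\min\{x,2\}}-1$, which satisfies (9). The binomial theorem bounds the left side of (10) by $24\delta(e^4+1)^j$.

*Suppose Definition 1(b) holds.* Take
$$w(x)=\int_0^x\Big(\frac{\sin(y/2)}{y/2}\Big)^2dy.$$
This function satisfies (9), is bounded by $\pi$, and is entire of exponential type $1$. So $(w^j)'$ is integrable and of exponential type at most $j\le N$. By the Paley–Wiener theorem, its Fourier transform vanishes outside $[-N,N]$.

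Put $f=w^j*\chi$. Then $(f*\lambda)'=(w^j)'$, so $f*\lambda-w^j$ is constant. Since $\lambda$ is symmetric, the left sides of (6) and (10) agree. Finally, $\|f'\|_1+\sup|f'|\le3j\pi^j\delta^{-1/2}$, which gives (10).

**Step 2: a Chebyshev polynomial.** Let $b=3\pi D_*$, $C_2=\log(2+C_1)$ and $J=\lfloor q/(2C_2)\rfloor$. Then $J\le N$, and $J\ge q/(4C_2)$ if $c_*$ is small. Let $\mathsf T_J$ be the Chebyshev polynomial of degree $J$, and put
$$g=\mathsf T_J(1+w/b).$$
By (9), $|g|\le1$ on $[-3D,0]$. On $[0,\infty)$, $g$ is nondecreasing and at least $1$.

All zeros of $\mathsf T_J$ are real and less than $1$, so its Taylor coefficients at $1$ are nonnegative. Thus (10) gives
$$\Big|\int g\,d(A-B)\Big|\le\sqrt\delta\ \mathsf T_J(1+C_1/b)\le\sqrt\delta\,(2+2C_1/b)^J\le\sqrt\delta\,(e/D_*)^{C_2J}\le1.$$
Since $\int g\,dB\le1$ and $\int g\,dA\ge e^{-2L}g(t)-1$, we obtain $g(t)\le3e^{2L}$.

Write $1+w(t)/b=\cosh\theta$ with $\theta\ge0$, so that $g(t)=\cosh(J\theta)$. Then $\theta\le4L/J\le16C_2L/q$, which is at most $1$ for small $c_*$. Therefore
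$$\min\{t,1\}\le2w(t)\le2b\theta^2\le CD_*(L/q)^2.$$
The right side is at most $Cc_*^2$, which is less than $1$ for small $c_*$. So it bounds $t$. ∎

## B Analysis of the mid-range function

### B.1 Proof of Theorem 1

Let $h$ be any support function, and let $o$ be its odd part. Fix a unit vector $u$, and put $S(z)=h(z+u)+h(z-u)-2h(z)$. Convexity and subadditivity give $0\le S(z)\le h(u)+h(-u)$. Hence, for every $z$,
$$o(u)+o(z+u)+o(z-u)-2o(z)=o(u)+\tfrac12[S(z)-S(-z)]\le h(u). \tag{11}$$

Now let $h=h_V$. Choose $v_k$ and $v_l$ that maximize and minimize $u'v$. Since $K\ge3$, there is an index $j\notin\{k,l\}$. Take $z=-\mathrm{diam}(V)\nabla\varphi_j$, so that $\|z\|\le\kappa(V)$.

The value $z'v_i$ is the same for all $i\ne j$, and it is smaller by $\mathrm{diam}(V)$ for $i=j$. So $h(z\pm u)=h(z)+h(\pm u)$, and $S(z)=h(u)+h(-u)$. On the other hand, the directions $-z$ and $-z\pm u$ are all maximized at $v_j$, so $S(-z)=0$. Thus equality holds in (11), which proves (4).

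Let $\eta=\|o_W-o_V\|_\infty$. Using this equality for $V$ and inequality (11) for $W$,
$$h_V(u)\le h_W(u)+(4\kappa_0+3)\eta.$$
Exchanging $V$ and $W$ gives $\|h_W-h_V\|_\infty\le7\kappa_0\eta$. Lemma 1 finishes the proof. ∎

### B.2 Proof of Theorem 2

Call the normal cone of an edge of a polytope a *wall*. A wall has dimension $d-1$ and is orthogonal to its edge. Off the walls, the support function is locally linear. Let $\mathcal P$ be the convex hull of $V$. We use the following fact.

$(\ast)$ A wall of $\mathcal P$ and the negative of a wall of $\mathcal P$ meet in dimension at most $d-2$.

For different edges, this holds because the two cones lie in different hyperplanes. For the same edge, a common direction is constant on $\mathcal P$, and $\dim\mathcal P\ge2$.

**Uniqueness.** Suppose $o_W=o_V$. Then $\psi=h_W-h_V$ is even. It is locally convex off the walls of $\mathcal P$, and by evenness also off their negatives. By $(\ast)$, almost every segment avoids the remaining set. So $\psi$ is convex, by continuity.

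It follows that $\psi$ is the support function of a polytope $M=-M$, and that the convex hull of $W$ is $\mathcal P+M$. Suppose $M\ne\{0\}$. Then $M$ has a wall, and the negative of that wall is also a wall of $M$. By $(\ast)$, the walls of $\mathcal P$ cannot cover both. The normal fan of $\mathcal P+M$ is the common refinement of the two normal fans, so $\mathcal P+M$ has more than $K$ vertices. This is impossible. Hence $W$ is a permutation of $V$.

**Local stability.** Let $\eta=\|o_W-o_V\|_\infty$ and $\xi_k=w_k-v_k$. Take an edge $[v_k,v_j]$. By $(\ast)$, some direction in the relative interior of its wall has a unique minimizer $v_l$. Perturbing that direction gives two closed balls of directions on which the unique maximizer and minimizer are $(v_k,v_l)$ and $(v_j,v_l)$, respectively.

For $W$ near $V$, the same indices are extreme for $W$ on these balls. There $o_W-o_V$ is linear, so
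$$\|\xi_k+\xi_l\|\le C\eta,\qquad\|\xi_j+\xi_l\|\le C\eta.$$
Thus $\|\xi_k-\xi_j\|\le2C\eta$ along every edge. The edge graph is connected, so all the $\xi_k$ agree to within $C'\eta$. Two of them sum to $O(\eta)$, so all are $O(\eta)$.

**Conclusion.** For unit $u$, we have $|o_W(u)-u'w_1|\le D$ and $|o_V(u)-u'v_1|\le D$. Hence $\mathrm{Err}(W,V)\le\eta+4D$. By compactness and uniqueness, there is $\eta_0>0$ such that $\eta<\eta_0$ places a permutation of $W$ in the neighborhood where local stability holds. For $\eta\ge\eta_0$, use $\eta+4D\le(1+4D/\eta_0)\eta$. ∎

## C Proofs of the main theorems

### C.1 Proof of Theorem 3

The condition $1\le L\le c_*q$ implies $N\ge1/c_*$, $L\le c_*N$ and $D_*\ge Te^{-c_*N}$. For small $c_*$ it follows that
$$e^{-L}>2\delta,\qquad\zeta\le\delta T\le D_*/N^2\le\rho\le D. \tag{12}$$
Work on $\Omega_n$, and fix any unit vector $u$. Let $F$ be the empirical law of the $u'r_i$, and let $\lambda$ be the law of $u'\epsilon_1$. Put $a_0=-h_V(-u)$ and $b_0=h_V(u)$. Then $F$ lives on $[a_0,b_0]$ and has mass at least $e^{-L}$ within $\Delta$ of each end. On half-lines, the empirical law of the $Y_i=u'X_i$ is within $\delta$ of $F*\lambda$. We write $\check F$ for the reflection of a measure $F$.

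**Step 1: the rounded truth is feasible.** By symmetry of $\lambda$,
$$(F*\lambda)[b_0-\Delta,\infty)\ge e^{-L}/2>\delta.$$
So $\max_iY_i\ge b_0-\Delta$, and likewise $\min_iY_i\le a_0+\Delta$. Rounding $a_0$ and $b_0$ down to $\zeta\mathbb Z$ therefore gives a pair that Algorithm 1 considers.

Let $R_0\sim F$, and let $R$ be $R_0$ rounded down to $\zeta\mathbb Z$. On half-lines, the law of $Y_I-R_0$ is within $\delta$ of $F*\check F*\lambda$, which is symmetric. Since $|R-R_0|\le\zeta$, the law of $R$ satisfies (2). Its objective value is at least $e^{-L}$.

**Step 2: the optimum has nearly the right mid-point.** Let $(a,b,Q)$ be optimal. By Step 1, $Q$ has mass at least $e^{-L}$ within $\Delta+\zeta$ of each of $a$ and $b$. Put
$$A=F*\check Q,\qquad B=\check A,\qquad\alpha=A*\lambda,\qquad\beta=B*\lambda.$$
On half-lines, $\alpha$ is within $\delta$ of the law of $Z$. Because $\lambda$ is symmetric, $\beta=\check\alpha$ is within $\delta$ of the law of $-Z$. So (2) gives
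$$|\alpha(x,\infty)-\beta(x,\infty)|\le4\delta+(\alpha+\beta)(x,x+2\zeta]\quad\text{for all }x.$$
Multiplying by $|f'(x)|$ and integrating, we get $|\int f\,d(\alpha-\beta)|\le4\delta\|f'\|_1+4\zeta\sup|f'|$. Since $\zeta\le\delta T$, this implies (6).

Let
$$t_0=(a_0+b_0)-(a+b)=2[o_V(u)-\hat o(u)].$$
Suppose $t_0\ge0$; otherwise exchange the roles of $A$ and $B$. Translate both measures by $a_0-b$, which preserves (6). Then $B$ lives on $[-\Lambda,0]$ and $A$ lives on $[t_0-\Lambda,t_0]$, where $\Lambda=(b-a)+(b_0-a_0)\le3D$. Moreover,
$$A[t_0-2\Delta-\zeta,\infty)\ge F[b_0-\Delta,b_0]\cdot Q[a,a+\Delta+\zeta]\ge e^{-2L}.$$
Lemma 4 gives $t_0\le C\rho+2\Delta+\zeta$. Together with (12), this proves (a).

For (b) and (c), $V$ is among the candidates in the minimization. Hence $\|o_{\hat V}-o_V\|_\infty\le2\|\hat o-o_V\|_\infty+\zeta$. Apply Theorem 1 or Theorem 2. ∎

### C.2 Proof of Theorem 4

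The upper bounds follow from Theorem 3 and Lemma 3. For the lower bounds, let $V$ be a regular simplex with edge length $D/2$, and put $u=(v_1-v_2)/\|v_1-v_2\|$.

**Step 1: the noise laws.** In each case we choose a law that is within total variation $n^{-2}$ of the law of $\xi u+\tilde\epsilon$. Here $\xi$ and $\tilde\epsilon$ are independent, and $\xi$ has a density $f$ with
$$\|f^{(J)}\|_1\le\big(\max\{J,\log n\}/T_0\big)^J\quad\text{for all }J\ge1,\qquad T_0\asymp T. \tag{13}$$

- For $\nu_1$, let $f$ be the $N(0,\sigma^2)$ density. Then $\|f^{(J)}\|_1\le\sqrt{J!}/\sigma^J$, so $T_0=\sigma\sqrt{\log n}$ works.
- For $\nu_2$, let $s\asymp\sigma^2/\log n$ be the $n^{-2}$-quantile of $U$, and replace $U$ by $\max\{U,s\}$. The resulting law has $N(0,sI_d)$ as a convolution factor, so $T_0=\sqrt{s\log n}$ works.
- Let $\nu_3$ be the law of $\xi u$, with $f(x)=(1-\cos\omega_0x)/(\pi\omega_0x^2)$ and $\omega_0=13/\sigma$. Then $\Pr(|\xi|>\sigma)\le4/(13\pi)<0.1$. Bernstein's inequality gives $\|f^{(J)}\|_1\le\omega_0^J$, so $T_0=\sigma\log n/13$ works.

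**Step 2: two priors with equal moments.** Put
$$D_0=\min\{D,T_0\},\quad x=\frac{T_0}{D_0},\quad b=\frac{D_0}{100},\quad J=\Big\lceil\frac{4\log n}{\log(ex)}\Big\rceil,\quad\theta=\min\Big\{1,\frac L{2J}\Big\}.$$
Lagrange interpolation at $x_i=\cos(i\pi/J)$, $0\le i\le J$, gives weights $l_i$ of sign $(-1)^i$ such that
$$p(\cosh\theta)=\sum_il_i\,p(x_i)\quad\text{for every polynomial }p\text{ of degree at most }J.$$
Taking $p=\mathsf T_J$ shows that $\sum_i|l_i|=\cosh(J\theta)\le e^{L/2}$.

Move the negative terms to the left side, normalize both sides, and apply the map $z\mapsto b(z-1)/2$. This yields probability measures $A$ on $[-b,t]$ and $B$ on $[-b,0]$ with the same first $J$ moments, where
$$t=\tfrac b2(\cosh\theta-1)\in[b\theta^2/4,\ b],\qquad A\{t\}\ge\sqrt{m/n}.$$
Since $T_0\asymp T$ and $N\asymp\log n$, we have $t\ge c\min\{\rho,D_*\}$.

Now use Taylor's formula, (13), and the bound $\max\{1,\log n/J\}\le\log(ex)\le2\sqrt x$. They give
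$$\|(A-B)*f\|_1\le\frac{2b^J\|f^{(J)}\|_1}{J!}\le2\Big(\frac{2e}{100\sqrt x}\Big)^J\le2(ex)^{-J/2}\le2n^{-2}.$$

**Step 3: two hypotheses.** Place $\lfloor n/(2K)\rfloor\ge m$ points at each $v_k$. Place the remaining points at $v_1+z_iu$, with the $z_i$ drawn i.i.d. from $B$ or from $A$. By Steps 1 and 2, the two laws of the data are within total variation $3/n$.

Under $B$, the configuration lies in $\Theta$, with vertex matrix $V$.

Under $A$, all points lie in the simplex $V^+$ obtained by replacing $v_1$ with $v_1+tu$. The affine map $z\mapsto z+t\varphi_1(z)u$ sends $V$ to $V^+$ and changes distances by at most $3\%$. Since $\kappa(V)\le\sqrt2$, we get $\kappa(V^+)\le2$ and $\mathrm{diam}(V^+)\le D$. The number of points at the new vertex is binomial with mean at least $\sqrt{nm}/2\ge2m$. So the configuration lies in $\Theta$ with probability $1-o(1)$.

Finally, $\mathrm{Err}(V,V^+)\ge t$. Under one of the two hypotheses, any estimator has error at least $t/2$ with probability at least $1/2-o(1)$. ∎

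### C.3 Proof of Theorem 5

Put $p=m/n$.

**Upper bound.** For unit $u$, let $\hat h(u)=\sup\{t:P_n(u'x\ge t)\ge p/2\}$. The tail bound gives
$$P\big(u'x\ge h_V(u)-2\sigma\big)\ge0.7p,\qquad P\big(u'x>h_V(u)+\sigma\sqrt{2\log(8/p)}\big)\le p/4.$$
Since $\delta\le p/8$, on $\Omega_n$ we have $\|\hat h-h_V\|_\infty\le C\sigma\sqrt L$. Choose $W\in\mathbb R^{d\times K}$ to minimize $\|h_W-\hat h\|_\infty$ to within $\sigma$, and apply Lemma 1.

**Lower bound.** Let $V$ be a regular simplex centered at $0$, with edge length $D/2$. Put $u_k=v_k/\|v_k\|$ and $\tau=\min\{D,\sigma\sqrt L\}/4$, so that $\tau\le\|v_k\|$. Let $V^+$ be the dilation of $V$ with vertices $v_k+\tau u_k$. It has diameter at most $D$, and $\mathrm{Err}(V,V^+)\ge\tau$.

Place all the $r_i$ at vertices of $V$, with at least $\lfloor n/K\rfloor$ at each. Let $\epsilon_i=0$ with probability $1-\sqrt p$. Otherwise:

- in (a) and (b), let $\epsilon_i$ be uniform on $\{\tau u_1,\dots,\tau u_K\}$;
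- in (c), let $\epsilon_i$ be uniform on $\{\pm\tau u_k\}$, where $r_i=v_k$.

These laws are $\sigma$-sub-Gaussian, because $\sqrt p\le e^{-\tau^2/(2\sigma^2)}$. They also have the symmetry or zero mean required in each setting.

All the $X_i$ lie in $\mathcal S(V^+)$. The number at each vertex of $V^+$ is binomial with mean at least $n\sqrt p/(2K^2)\ge2m$. So with probability $1-o(1)$, the data are themselves a noiseless configuration in $\Theta$ with vertex matrix $V^+$. Zero noise belongs to all three classes.

An estimator with uniform accuracy $t<\tau/2$ would then be within $t$ of $V$ with probability at least $3/4$. It would also be within $t$ of $V^+$ with probability at least $3/4-o(1)$. These events are disjoint, which is a contradiction. ∎

### C.4 Proof of Theorem 6

Rescale so that $\mathrm{diam}(V)=1$. Let $\mathcal H_0$ be the affine hull of $V$, and let $H_0$ project on its directions. For large $n$ we have $N\ge(\log n)/5$. So a small $c_2$ ensures $1\le L\le\min\{c_*,1/8\}N$. All statements below hold with probability tending to one.

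**Step 1: the pilot is consistent.** Let $\Sigma=\mathrm{Cov}(\epsilon_1)$, so that $\|\Sigma\|\le4\sigma^2$. Standard sub-Gaussian bounds (Vershynin, 2018, Chapter 4) give the following.

- The sample covariance is within $O_P(\sigma\sqrt{d/n})$ of $VGV'+\Sigma$.
- $\|n^{-1}\sum_i\epsilon_i\epsilon_i'\|\le C\sigma^2$ and $\|\bar\epsilon\|=O_P(\sigma\sqrt{d/n})$.
- $\max_i\|\epsilon_i\|=O_P(\sigma\sqrt{d+\log n})$.
- For any nonrandom projection $H_1$ of rank $K-1$, $\max_i\|H_1\epsilon_i\|=O_P(\sigma\sqrt{\log n})$.

Let $\bar v$ be the average of the vertices. A unit vector $u$ parallel to $\mathcal H_0$ equals $\sum_ku'(v_k-\bar v)\nabla\varphi_k$. Hence $u'VGV'u\ge c_1/(K\kappa_0^2)$.

Take $H_1$ to project on the top $K-1$ eigenvectors of $VGV'+\Sigma$. The Davis–Kahan theorem gives $\|H_1-H_0\|=O(\sigma^2)$ and $\|H-H_1\|=O_P(\sigma\sqrt{d/n})$. Now
$$\tilde X_i-r_i=H\epsilon_i+(I_d-H)(\bar X-r_i).$$
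Since $d\le\sqrt n$, the bounds above give $\max_i\|\tilde X_i-r_i\|=o_P(1)$.

Let $b=\max_j\|\tilde X_j-\bar X\|$, which lies in $[1/3,2]$. Let $\bar V$ be the matrix with columns $(v_k-\bar X,b)$. For $x\in\mathbb R^K$,
$$x_k=\nabla\varphi_k'\sum_jx_j(v_j-\bar X)+\varphi_k(\bar X)\sum_jx_j,$$
so $\|x\|\le C\|\bar Vx\|$. Thus the smallest singular value $s$ of $\bar V$ is bounded below. Its largest column norm $g$ is bounded above.

We now use Theorem 3 of Gillis and Vavasis (2014). Put $\Gamma=1+80g^2/s^2$. That theorem states that if every vertex has a pure point, and every point is perturbed by at most $\eta<s\,\Gamma^{-1}\min\{1/4,\ 1/(2\sqrt{K-1})\}$, then SPA has error at most $\Gamma\eta$. So the pilot has error $o_P(1)$. After relabeling,
$$\tilde D=1+o_P(1),\qquad\|a_{kl}\|\le C,\qquad\tilde\varphi_k(v_j)=1\{j=k\}+o_P(1).$$
Also $\tilde\varphi_k(X_i)=\tilde\varphi_k(\tilde X_i)=\pi_i(k)+o_P(1)$, uniformly in $i$.

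**Step 2: the pair pseudo-points find the hyperplane.** Fix $(k,l)\in\mathcal E$, and let
$$E=\{(x,y):a_{kl}'(x-y)>1.9\}.$$
Every pair with $r_i=v_k$ and $r_j=v_l$ is selected, so $P_n^{\otimes2}(E)\ge e^{-2L}$.

Let $z$ be a unit vector orthogonal to $\mathcal H_0$, and put $\xi(x,y)=z'(x+y-2v_1)$. Let $\xi_M$ be $\xi$ truncated to $[-M,M]$. Under $P^{\otimes2}$, $\xi$ equals $z'$ times the sum of two independent noise vectors. The pair symmetry of Section 2 preserves $E$ and negates $\xi$. Hence
$$\int_E\xi_M\,dP^{\otimes2}=0.$$
This identity holds for every value of $a_{kl}$, so it is unaffected by the dependence of $a_{kl}$ on the data.

Every section of $E$, and of $E\cap\{\xi>t\}$, is an intersection of at most two half-spaces. So on $\Omega_n$, the measures $P_n^{\otimes2}$ and $P^{\otimes2}$ differ by at most $2\delta$ on these sets. Since $\xi_M=-M+\int_{-M}^M1\{\xi>t\}\,dt$ and $|\xi-\xi_M|\le\xi^2/M$,
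$$\Big|\int_E\xi\,dP_n^{\otimes2}\Big|\le6M\delta+C\sigma^2/M.$$
Take $M=\sigma/\sqrt\delta$ and maximize over $z$. This gives
$$\mathrm{dist}(p_{kl},\mathcal H_0)\le C\sigma\sqrt\delta\,e^{2L}\le C\sigma\delta^{1/4}.$$

Next, every selected pair satisfies $(1-\pi_i(k))+(1-\pi_j(l))\le0.1+o_P(1)$. So the barycentric vector of $p_{kl}$ with respect to $V$ is within $0.11$ of $(e_k+e_l)/2$ in $\ell_1$, where the $e_k$ are the standard basis vectors.

Consider the $K\times K$ matrix with columns $(e_k+e_l)/2$, $(k,l)\in\mathcal E$. By the output formulas of Algorithm 2, its inverse has $\ell_1\to\ell_1$ norm at most $5$. The perturbed matrix therefore has an inverse of norm at most $5/(1-0.55)<12$.

Thus each $v_k$ is an affine combination of the projections of the pseudo-points on $\mathcal H_0$, with coefficients of $\ell_1$ norm at most $12$. It follows that $\hat{\mathcal H}$ has dimension $K-1$, and that
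$$\max_k\mathrm{dist}(v_k,\hat{\mathcal H})\le C\sigma\delta^{1/4}. \tag{14}$$

**Step 3: the edge centers.** Along $a_{kl}$, the vertex $v_k$ is highest and $v_l$ is lowest, each by a margin of $1-o_P(1)$. Adding $\pm z_j/(2\tilde D)$ changes these margins by at most $1/2+o_P(1)$. So $o_V(u)=u'\mu_{kl}$ for both directions $u=a_{kl}\pm z_j/(2\tilde D)$, and these directions have bounded norm.

Theorem 3(a) holds for all directions simultaneously. Apply it with $T=2\sigma\sqrt N$, $\Delta=0$ and $D=\infty$. It gives
$$|z_j'(\hat\mu_{kl}-\mu_{kl})|\le C\sigma L^2/N^{3/2}.$$
By (14), the component of $\hat\mu_{kl}-\mu_{kl}$ orthogonal to $\hat{\mathcal H}$ has norm at most $C\sigma\delta^{1/4}$, which is of smaller order. The output formulas multiply the error by at most $5$. This proves the error bound.

The projected data have range at most $n$ in every unit direction. So the running time follows from Remark 1. ∎
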